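# A Short Proof of Identifiability for Mixed Effects Structural Equation Models under a Corrected Heterogeneity Assumption

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a mixed-effects structural equation model (mSEM), each edge of a directed acyclic graph (DAG) carries a covariate-dependent fixed effect and a Gaussian random effect. Li et al. state that the model is identifiable under a heterogeneity assumption on the squared fixed effects leaving each node. We show that this statement needs correction. Read literally, the assumption holds for no DAG. Restricted to nodes that have children, it admits a three-node counterexample. We correct it by weighting the effects with the inverse error variances and imposing it within every ancestral subgraph, where a random effect may also take its place. For full-rank covariates, the corrected assumption gives the entire original conclusion. The proof compares two log-likelihoods along one coordinate and uses no induction, marginalization or outside theorem. If the covariates also satisfy a no-cancellation condition, which holds when their support has an interior point, the argument extends to a necessary and sufficient condition for identifiability.

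**Keywords:** Graphical models, Causal structure discovery, Identifiability, Heterogeneity, Random effects

## 1 INTRODUCTION

A linear Gaussian structural equation model does not in general determine its DAG. For example, a correlated Gaussian pair can be generated in either direction. Li et al. [1] proposed to recover directions from differences between subjects. Given covariates $X$, their mSEM for the nodes $M=(M_1,\dots,M_p)^T$ is

$$M_j=\sum_{k\in \mathrm{pa}(j)}(\beta_{jk}^TX+\gamma_{jk})M_k+\varepsilon_j,\qquad j=1,\dots,p, \tag{1}$$

with Gaussian random effects $\gamma_{jk}$ and Gaussian errors $\varepsilon_j$. Their Theorem 1 asserts that, under a rank condition and a heterogeneity assumption, the likelihood determines all parameters and hence the graph.

Two lines of work treat the two sources of asymmetry in (1). The first uses coefficients that change with covariates while the error distribution stays fixed; see [2] for a review. Zhou, He and Ni [3] identify the causal ordering in such a model by finding root nodes recursively, assuming that certain conditional variances depend on the covariate. They allow confounding but have no random edge effects. The second line uses noise whose variance depends on the parents, which is what the random effects in (1) produce. The bivariate case is studied in [4, 5], and it is extended to DAGs in [6, 7] through assumptions on conditional bivariate models. The multivariate theorem in [8] requires nonlinear means. Separately, Thompson, Wand and Baladandayuthapani [9] establish identifiability of a mixed-effects DAG for clustered data, in a setup with unit error variances.

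Our argument draws on two known ideas. One is to compare two DAGs at a node that is childless in one of them, usually after repeatedly deleting common childless nodes [10, 11]. The other is to recognize childless nodes from the diagonal of the precision matrix [12], or of the Hessian of the log-density [13]. Our converse uses the classical reversal of a Gaussian edge [14]. Edge reversals also describe equivalence classes in [15, 16], and the result of [16] for partially linear models is the nearest analogue of our Theorem 2.

The aim of this article is an elementary proof of identifiability for (1). The theorem of [1] is vacuous on a literal reading and false on the natural one (Sections 2.1 and 3.1), so **what we prove is a corrected theorem**. Theorem 1 keeps the model, the rank condition, the class of competing DAGs and the conclusion, and changes only the heterogeneity assumption. Its proof cancels the equations on which two models agree and sends one coordinate to infinity. This one step replaces both the recursion over nodes and the reduction to bivariate models used in the work above. Corollary 1 gives cases in which the unweighted sums of [1] suffice. Theorem 2 determines, under a no-cancellation condition, exactly when the conclusion of [1] is true.

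We worked from the main text of the manuscript version of [1]. Its supplementary proof was not available to us, so we make no line-by-line comparison with it and claim no priority over it for individual steps.

## 2 METHODOLOGY

Let $X=(1,Z^T)^T$, where $Z$ consists of $q$ covariates, and let $\mathcal X$ be the support of $X$. In (1), the variables $\gamma_{jk}\sim N(0,\sigma_{jk}^2)$ and $\varepsilon_j\sim N(0,\theta_j)$ are independent of each other and of $X$. Here $\sigma^2_{jk}\ge0$, and $\theta_j>0$ is the variance written $\sigma^2_{\varepsilon_j}$ in [1]. Put $B=\{\beta_{jk}\}$, $\Sigma=\{\sigma^2_{jk}\}$ and $\theta=(\theta_1,\dots,\theta_p)^T$. The associated graph $G$ has an edge $k\to j$ when $\beta_{jk}\ne0$ or $\sigma^2_{jk}>0$. We consider only parameters for which $G$ is acyclic.

For $m\in\mathbb R^p$ and $x\in\mathcal X$, define

$$\mu_j=\sum_{k\ne j}(\beta_{jk}^Tx)m_k,\qquad v_j=\theta_j+\sum_{k\ne j}\sigma_{jk}^2m_k^2,\qquad \ell_j=\frac{(m_j-\mu_j)^2}{v_j}+\log v_j .$$

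Given $X$ and the earlier nodes in a causal ordering, $M_j$ is normal with mean $\mu_j$ and variance $v_j$. The likelihood used in [1] is

$$L(B,\Sigma,\theta)=\exp\Big(-\sum_{j=1}^p\ell_j\Big), \tag{2}$$

a fixed multiple of the squared conditional density of $M$ given $X$. By continuity, two likelihoods that agree almost everywhere agree on all of $\mathbb R^p\times\mathcal X$. Likewise, a continuous function of $X$ is almost surely constant exactly when it is constant on $\mathcal X$. We then simply call it constant.

A subscript $0$ marks the true model, and $\mathrm{ch}_0(k)$ is the set of children of $k$ in $G_0$. The true parameter is *identifiable* if, among all parameters with an acyclic graph,

$$L(B,\Sigma,\theta)=L(B_0,\Sigma_0,\theta_0)\quad\Longrightarrow\quad (B,\Sigma,\theta)=(B_0,\Sigma_0,\theta_0).$$

As in [1], the *rank condition* is that $P(\beta^TX=0)<1$ for every $\beta\neq0$.

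### 2.1 The Original Heterogeneity Assumption

Theorem 1 of [1] asserts identifiability under the rank condition and the assumption that, for all nodes $k$,

$$h_k=\sum_{j\in \mathrm{ch}_0(k)}(\beta_{0jk}^TX)^2 \tag{3}$$

is "not a constant … across nodes". Every DAG has a childless node, and there $h_k=0$. If every $h_k$ must vary with $X$, the theorem is therefore vacuous.

The explanation following that theorem suggests two other readings: $h_k$ varies with $X$ whenever $k$ has children, or the $h_k$ differ between such nodes. Section 3.1 gives a non-identifiable model that satisfies both.

### 2.2 Rationale and Theoretical Results

Suppose for a moment that there are no random effects. The coefficient of $m_k^2$ in $-\log L$ is then

$$\frac1{\theta_k}+\sum_{j\in\mathrm{ch}(k)}\frac{(\beta_{jk}^Tx)^2}{\theta_j}.$$

If this varies with $x$, then $k$ has a child in every model with the same likelihood. Two corrections follow. First, the likelihood involves a weighted version of (3). Second, two models may share the equations of some late children of $k$. Those terms cancel, so the variation must come from the remaining children.

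Call a set of nodes *ancestral* if it contains the $G_0$-parents of each of its members. An *initial child set* of $k$ is a nonempty set $C=\mathrm{ch}_0(k)\cap S$ with $S$ ancestral. For such a set, put

$$H_k(C)=\sum_{j\in C}\frac{(\beta_{0jk}^TX)^2}{\theta_{0j}} .$$

**THEOREM 1.** *Assume the rank condition. Suppose that, for each node $k$ and each initial child set $C$ of $k$, either $H_k(C)$ is not constant or $\sigma^2_{0jk}>0$ for some $j\in C$. Then $(B_0,\Sigma_0,\theta_0)$ is identifiable.*

The proof is in Section S1 below. The assumption concerns only the true model, asks nothing of childless nodes, and permits discrete covariates. It holds whenever every edge has a random effect, even if all the sums (3) vanish.

To return to unweighted sums, say that the *no-cancellation condition* holds if, for every $k$ and every initial child set $C$ of $k$,

$$H_k(C)\text{ is constant}\quad\Longrightarrow\quad \beta_{0jk}^TX\text{ is constant for every }j\in C .$$

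This is automatic when there are no covariates or when the support of $Z$ has an interior point (Section S2).

**COROLLARY 1.** *Assume the rank condition, and suppose that $\sum_{j\in C}(\beta_{0jk}^TX)^2$ is non-constant for each node $k$ and each initial child set $C$ of $k$. Then the true parameter is identifiable in each of the following cases:*

*(a) the children of any one node have equal error variances;*

*(b) the no-cancellation condition holds;*

*(c) $\theta_0$ lies outside a Lebesgue null set determined by $B_0$, $G_0$ and $\mathcal X$.*

If each node has at most one child, case (a) applies and the sums are exactly those in (3). For these graphs, it is thus enough that $h_k$ vary with $X$ at every node with a child.

The condition in Theorem 1 is sufficient but not necessary. To state an exact criterion, call an edge $k\to j$ of $G_0$ *reversible* if

1. it is the only directed path from $k$ to $j$;
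2. $\beta_{0jk}^TX$ is constant;
3. $v_{0j}=\lambda v_{0k}$ on $\mathbb R^p$ for some constant $\lambda>0$.

Since $v_{0k}$ does not involve $m_k$, a reversible edge has no random effect.

**THEOREM 2.** *(a) If $G_0$ has a reversible edge, the true parameter is not identifiable.*

*(b) Assume the rank and no-cancellation conditions. If $G_0$ has no reversible edge, the true parameter is identifiable.*

The proof is in Section S3. Under these two conditions, Theorem 2 covers every parameter value at which the conclusion of [1] holds.

## 3 EXAMPLES

### 3.1 A Counterexample to the Original Statement

Let $X=(1,Z)^T$ with $Z\sim N(0,1)$, and take

$$M_1=\varepsilon_1,\qquad M_2=M_1+\varepsilon_2,\qquad M_3=(2Z+\gamma_{31})M_1+(Z+\gamma_{32})M_2+\varepsilon_3,$$

with $\theta_0=(1,1,1)$ and any variances for $\gamma_{31},\gamma_{32}$. The rank condition holds. The nodes with children have $h_1=1+4Z^2$ and $h_2=Z^2$, which are non-constant and different.

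Keep the third equation and replace the first two by

$$M_2=\varepsilon_2',\qquad M_1=\tfrac12M_2+\varepsilon_1',\qquad \theta_2=2,\quad\theta_1=\tfrac12 .$$

The new graph is acyclic. The likelihood is unchanged, because $\theta_1\theta_2=1$ and

$$m_1^2+(m_2-m_1)^2=\tfrac12m_2^2+2\big(m_1-\tfrac12m_2\big)^2 .$$

The second model has $h_1=4Z^2$ and $h_2=\frac14+Z^2$, so imposing the assumption on both models does not help. Theorem 1 excludes this example through the initial child set $\{2\}$ of node 1.

### 3.2 The Weights Cannot Be Omitted

Let $Z\sim\mathrm{Bernoulli}(1/2)$, with no random effects. Compare

$$M_1=\varepsilon_1,\qquad M_2=(1-Z)M_1+\varepsilon_2,\qquad M_3=\sqrt2\,ZM_1+(1-Z)M_2+\varepsilon_3,$$

where $\theta_0=(1,1,2)$, with

$$M_3=\varepsilon_3',\qquad M_2=\tfrac{1-Z}{2}M_3+\varepsilon_2',\qquad M_1=\tfrac{1-Z}2M_2+\tfrac{\sqrt2\,Z}{4}M_3+\varepsilon_1',$$

where $\theta=(\frac12,1,4)$. In both models,

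$$\sum_j\ell_j=\log 2+\begin{cases}2m_1^2+\frac32m_2^2+\frac12m_3^2-2m_1m_2-m_2m_3,&Z=0,\\[2pt] 2m_1^2+m_2^2+\frac12m_3^2-\sqrt2\,m_1m_3,&Z=1.\end{cases}$$

In the first model, the initial child sets are $\{2\}$ and $\{2,3\}$ for node 1, and $\{3\}$ for node 2. Their unweighted sums are $1-Z$, $1+Z$ and $1-Z$, all non-constant. However, $H_1(\{2,3\})=(1-Z)+Z=1$.

Thus the weights in Theorem 1 are needed in general. Since no edge here is reversible, the no-cancellation condition cannot be dropped from Theorem 2(b) either.

## 4 APPLICATION TO THE SIMULATION DESIGNS OF LI ET AL.

In Settings 1–4 of [1, Section 3], every edge has a random effect or an unbounded fixed effect $\beta_{0jk}^TX$. A positively weighted sum of squares with an unbounded term is not constant, so Theorem 1 applies to all four settings. This includes Setting 2, in which $B_0=0$ and the original assumption fails.

Setting 5 has constant coefficients and no random effects. There the edge from a node to its first child in a causal ordering is reversible. By Theorem 2(a), the parameter in that setting is not identifiable.

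## 5 DISCUSSION

The principle behind [1], that heterogeneous effects can orient edges, is sound. The original assumption fails because variation on a late edge can mask a constant early edge, and because variation can cancel after weighting by the inverse error variances. Once both possibilities are excluded, identifiability follows from a one-variable comparison.

Our results concern uniqueness of the population parameter and say nothing about convergence of the estimation algorithm in [1]. When the no-cancellation condition fails, as it can with binary covariates, Theorems 1 and 2(a) remain valid, but we do not have an exact criterion.

## SUPPLEMENTARY MATERIALS

### S1 Proof of Theorem 1

Let $(B,\Sigma,\theta)$ be a different parameter with the same likelihood and an acyclic graph $G$. By the rank condition, the functions $\mu_j,v_j$ on $\mathbb R^p\times\mathcal X$ determine the parameters of the $j$th equation. Hence

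$$D=\{j:(\mu_j,v_j)\neq(\mu_{0j},v_{0j})\text{ as functions}\}$$

is nonempty. Let $S$ consist of $D$ and all its ancestors in $G_0$. The terms of (2) outside $S$ cancel, so $\sum_{j\in S}\ell_j=\sum_{j\in S}\ell_{0j}$.

Since $G$ is acyclic, some $k\in S$ has no $G$-child in $S$. Put $C=\mathrm{ch}_0(k)\cap S$. Fix $x$ and all coordinates of $m$ except $m_k=t$. Collecting the terms that depend on $t$ gives

$$\frac{(t-\mu_k)^2}{v_k}-\frac{(t-\mu_{0k})^2}{v_{0k}}=\sum_{j\in C}\ell_{0j}+c, \tag{4}$$

where $c,\mu_k,v_k,\mu_{0k},v_{0k}$ do not depend on $t$.

*The set $C$ is nonempty.* Otherwise the coefficients of $t^2$ and $t$ in (4) give $v_k=v_{0k}$ and $\mu_k=\mu_{0k}$ for every choice of the fixed values, so $k\notin D$. But every node of $S\setminus D$ has a $G_0$-child in $S$, by the definition of $S$. Thus $C$ is an initial child set of $k$.

*No edge from $k$ to $C$ has a random effect.* If $\sigma^2_{0jk}=0$, then $\ell_{0j}$ is a polynomial in $t$. If $\sigma^2_{0jk}>0$, then $(m_j-\mu_{0j})^2/v_{0j}$ is bounded in $t$, so $\ell_{0j}=2\log t+O(1)$ as $t\to\infty$. If $r$ members of $C$ are of the second kind, (4) shows that some polynomial equals $2r\log t+O(1)$. This forces $r=0$.

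*The sum $H_k(C)$ is constant.* Both sides of (4) are now polynomials, and their coefficients of $t^2$ give

$$\frac1{v_k}=\frac1{v_{0k}}+\sum_{j\in C}\frac{(\beta_{0jk}^Tx)^2}{v_{0j}}\qquad\text{on }\mathbb R^p\times\mathcal X. \tag{5}$$

At $m=0$, this reads $H_k(C)=1/\theta_k-1/\theta_{0k}$.

These three facts contradict the assumption of the theorem. ∎

### S2 The No-Cancellation Condition and Proof of Corollary 1

Without covariates, every $\beta_{0jk}^TX$ is constant and the condition is trivial. Suppose that the support of $Z$ has an interior point, and write $\beta_{0jk}^Tx=\alpha_j+\delta_j^Tz$. If $H_k(C)$ is constant, the polynomial $\sum_{j\in C}(\alpha_j+\delta_j^Tz)^2/\theta_{0j}$ is constant on an open set. Its quadratic part $\sum_{j\in C}(\delta_j^Tz)^2/\theta_{0j}$ therefore vanishes identically. So every $\delta_j$ is zero, as required.

For the corollary, by Theorem 1 it suffices to show that no $H_k(C)$ is constant.

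(a) Here $H_k(C)$ is a positive multiple of the unweighted sum.

(b) If $H_k(C)$ were constant, each term of the unweighted sum would be constant.

(c) For each pair $(k,C)$, choose $x,x'\in\mathcal X$ at which the unweighted sum takes different values. The numbers $d_j=(\beta_{0jk}^Tx)^2-(\beta_{0jk}^Tx')^2$, $j\in C$, are not all zero. Constancy of $H_k(C)$ requires $\sum_{j\in C}d_j/\theta_{0j}=0$. After clearing denominators, this places $\theta_0$ in the zero set of a nonzero polynomial. There are finitely many pairs $(k,C)$, so the union of these zero sets is null. ∎

### S3 Proof of Theorem 2

**(a)** Let $k\to j$ be reversible, and let $b$ be the constant value of $\beta_{0jk}^TX$. The edge has no random effect, so $\beta_{0jk}\ne0$. If $b=0$, setting $\beta_{jk}=0$ already gives a different parameter with the same likelihood. Assume therefore that $b\neq0$.

Write $\mu=\mu_{0k}$, $v=v_{0k}$ and $\mu_{0j}=bm_k+\nu$, so that $v_{0j}=\lambda v$. None of $\mu,\nu,v$ involves $m_j$ or $m_k$. Put $\tau=\lambda+b^2$, leave all other equations unchanged, and define

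$$\mu_j=\nu+b\mu,\qquad v_j=\tau v,\qquad \mu_k=\mu+\frac b\tau(m_j-\nu-b\mu),\qquad v_k=\frac\lambda\tau v .$$

Because $b$, $\lambda$ and $\tau$ are constants, these functions have the form required in Section 2. They define a different parameter, whose graph contains $j\to k$.

To check the likelihood, put $u=m_k-\mu$ and $y=m_j-\nu-b\mu$. Then

$$u^2+\frac{(y-bu)^2}{\lambda}=\frac{y^2}\tau+\frac\tau\lambda\Big(u-\frac b\tau y\Big)^2,\qquad v_jv_k=\lambda v^2=v_{0j}v_{0k}.$$

Dividing the first identity by $v$ and taking logarithms in the second gives $\ell_{0k}+\ell_{0j}=\ell_j+\ell_k$.

It remains to check acyclicity. The $G_0$-ancestors of $j$ other than $k$ form an ancestral set, since otherwise there would be a second directed path from $k$ to $j$. This set contains all parents of $k$ and all parents of $j$ except $k$. So $G_0$ has a causal ordering that lists this set first, then $k$, then $j$. Exchanging $k$ and $j$ gives a causal ordering of the new graph.

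**(b)** Suppose that the true parameter is not identifiable. Section S1 uses the heterogeneity assumption only in its last sentence. It therefore supplies an ancestral set $S$, a node $k$ and a nonempty set $C=\mathrm{ch}_0(k)\cap S$ such that (5) holds and $H_k(C)$ is constant. Let $j$ be the first member of $C$ in a causal ordering of $G_0$. We verify that $k\to j$ is reversible.

First, a second directed path from $k$ to $j$ would pass through a child of $k$ that is an ancestor of $j$. That child would lie in $C$ and precede $j$, which is impossible.

Second, the no-cancellation condition makes $\beta_{0ik}^TX$ a constant $b_i$ for each $i\in C$. These edges have no random effects by Section S1, so $\beta_{0ik}\neq0$, and $b_i\ne0$ by the rank condition.

Third, put $w=1/\theta_k$, $w_k=1/\theta_{0k}$ and $w_i=b_i^2/\theta_{0i}$ for $i\in C$. All these weights are positive. Fix $m$, and let $a=v_k(m)/\theta_k-1$ and $a_i=v_{0i}(m)/\theta_{0i}-1$. Evaluating (5) at $\sqrt s\,m$ gives

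$$\frac{w}{1+sa}=\sum_{i\in C\cup\{k\}}\frac{w_i}{1+sa_i},\qquad s\ge0 .$$

Expanding at $s=0$ yields $\sum_iw_ia_i^n=wa^n$ for $n=0,1,2$. Hence $\sum_iw_i(a_i-a)^2=0$, and so $a_j=a_k$. Since $m$ was arbitrary, $v_{0j}=(\theta_{0j}/\theta_{0k})v_{0k}$. Thus $k\to j$ is reversible. ∎
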